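# Lower Bounds for Calibration Scheduling with Arbitrary Lengths and Activation Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angel, Bampis, Chau and Zissimopoulos solved single-machine calibration scheduling for $n$ unit-time jobs and $K$ calibration types by a dynamic program running in time $O(n^{19}K^2)$, and asked for a faster algorithm. Their program is *pure*: it only adds calibration costs and takes minima. We prove unconditionally that no pure dynamic program solves this problem with $O(n^{5-\varepsilon}K^c)$ operations, for any constants $\varepsilon>0$ and $c$. For preemptive jobs of arbitrary integer lengths in a horizon $H$, we determine the exponent of $H$ exactly: a pure dynamic program with $O(n^4H^5+K)$ operations exists, and none with $O(H^{5-\varepsilon}(nK)^c)$ operations does. We also show that the preemptive problem with instantaneous calibrations, which is polynomial for one type, is weakly NP-hard for two types, even when costs equal lengths.

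## 1 Introduction

Bender et al. (2013) introduced scheduling with calibrations to model tests whose results can be trusted only if the testing machine was calibrated recently. We consider the single-machine generalization of Angel et al. (2021). There are $n$ preemptive jobs, and job $j$ needs $p_j$ unit time slots in its window $[r_j,d_j)\subseteq[0,H)$. There are $K$ calibration types, with lengths $T_k$ and positive costs $f_k$, and an activation length $\lambda\ge0$. A calibration of type $k$ started at time $t\ge 0$ supersedes the previous one. It blocks the machine during $[t,t+\lambda)$ and keeps it calibrated during $[t+\lambda,t+\lambda+T_k)$. All data and starting times are integers. The goal is to run all jobs in calibrated slots at minimum total cost.

For one type and $\lambda=0$, Bender et al. solved the case of unit-time jobs, and Angel et al. extended their algorithm to preemptive jobs. For many types, Angel et al. proved NP-hardness from unbounded Subset Sum, using one type per item. For fixed $K$ their instances are integer programs of fixed dimension, and hence are polynomially solvable (Lenstra 1983). For unit-time jobs, many types and any $\lambda$, they gave a dynamic program running in time $O(n^{19}K^2)$, and asked whether this can be reduced.

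Chen et al. (2021) studied many types with $\lambda=0$. They obtained a pseudopolynomial algorithm and a constant-factor approximation for agreeable jobs, and a 2-approximation for costs proportional to lengths. Other work concerns non-preemptive jobs on several machines (Fineman and Sheridan 2015). We know of no hardness result for a fixed number of types in the model above, and of no lower bound on the exponent for unit-time jobs.

The program of Angel et al. is *pure* in the sense of Jukna (2016): the only operations it applies to costs are $\min$ and $+$. Lower bounds for such programs go back to Jerrum and Snir (1982). They need no complexity hypothesis, which is useful now that the APSP and 3SUM hypotheses have been refuted (Alman and Vassilevska Williams 2026).

**Our contributions.** In Section 2, we show that the preemptive problem is NP-hard for two types and $\lambda=0$. Thus the polynomial algorithm for one type cannot be extended by even one more type, unless P = NP.

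Section 3 contains our main result. For every fixed $\lambda$, pure dynamic programming cannot bring the exponent 19 below 5, whatever polynomial dependence on $K$ is allowed. For preemptive jobs, the same bound holds for the exponent of $H$, whatever polynomial dependence on $n$ and $K$ is allowed. The construction also gives a reduction from clique detection that applies to arbitrary algorithms.

In Section 4, we give a pure dynamic program with $O(n^4H^5+K)$ operations for any $\lambda$. The exponent 5 of $H$ is therefore tight.

We use two elementary facts. A job is *rigid* if its processing time equals the length of its window. The *slack* of an interval is its length minus the total processing time of the jobs whose windows it contains.

- **(F1)** Every feasible schedule yields a feasible schedule for $\lambda=0$ that uses the same calibrations as disjoint intervals of full length. To obtain it, scan the intervals $[t+\lambda,t+\lambda+T_k)$ from left to right, and postpone each one that starts before its predecessor ends. Their union only grows.
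- **(F2)** Suppose that any two windows are nested or disjoint. Then the jobs fit into a set of calibrated slots if and only if no window contains more uncalibrated slots than its slack. For sufficiency, schedule the jobs from the innermost windows outwards.

## 2 Arbitrary processing times, preemption and two calibration types

In this section $\lambda=0$ and numbers are written in binary. The two lengths will be close to the ratio $2:3$. The reduction uses the fact that $1$ is not a sum of twos and threes.

**Proposition 1.** *Minimizing the calibration cost of preemptive jobs is NP-hard for $K=2$, even when $f_1=T_1$ and $f_2=T_2$.*

*Proof.* We reduce from Partition (Garey and Johnson 1979). We are given positive integers $a_1,\dots,a_m$ of sum $2S$, and we seek a set $I$ with $a(I):=\sum_{i\in I}a_i=S$. By scaling, we assume that $S$ and all $a_i$ are multiples of $2m$. Let
$$\kappa_i=a_i+1,\qquad \ell_1=0,\qquad \ell_{i+1}=\ell_i+3\kappa_i+4,\qquad L=\ell_{m+1}=6S+7m,\qquad u=10L .$$
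The lengths are $T_1=2u$ and $T_2=3u+1$.

The instance begins at time 0 with a rigid job of length $u/2$. Then, for $i=1,\dots,m$, three windows follow consecutively:

- $A_i$ has length $u$ and belongs to a rigid job;
- $B_i$ has length $u+a_i$ and belongs to a job of processing time $u$;
- $C_i$ has length $\kappa_iT_2+6u$ and belongs to a job of processing time $2u-a_i$, reduced by $u/2$ if $i=m$.

In the middle of $C_i$ we also place a rigid *central* job of length $\kappa_iT_2$, which leaves two *flanks* of length $3u$. The total processing time is $P=Lu+m$. We claim that a partition exists if and only if some schedule costs at most $P+S$.

Suppose that $a(I)=S$. Put $x_1=u/2$. Let $x_{i+1}=x_i-a_i$ if $i\in I$, and $x_{i+1}=x_i+a_i$ otherwise. Then $|x_i-u/2|\le S$ and $x_{m+1}=u/2$. The first calibration of item $i$ starts $x_i$ slots before $A_i$.

- If $i\in I$, we use two calibrations of type 1, separated by $a_i$ uncalibrated slots. These slots lie in $B_i$, and the second calibration extends $2u-x_i$ slots into $C_i$. We cover the central job exactly with $\kappa_i$ calibrations of type 2.
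- If $i\notin I$, we use one calibration of type 2, which extends $u+1-a_i-x_i$ slots into $C_i$. We cover the central job, from its release time, with $(3\kappa_i+1)/2$ calibrations of type 1. They extend $u-a_i-1$ slots beyond it.

In both cases item $i$ calibrates $2u-a_i-x_{i+1}$ slots in the flanks of $C_i$. For $i<m$ the next item adds $x_{i+1}$ further slots, and for $i=m$ the processing time was reduced by $x_{m+1}$. So all jobs fit. The only unused calibrated slots are $a_i$ slots of $B_i$ for each $i\notin I$, and the cost is $P+S$.

Conversely, take a schedule of cost at most $P+S$, with disjoint calibrations by (F1). It has at most $L$ calibrations and at most $S$ unused calibrated slots. Give the two types *sizes* 2 and 3. The *level* of an uncalibrated slot is the total size of the calibrations before it. Two levels never differ by exactly 1. A slot of level $\ell$ is preceded by between $\ell u$ and $\ell u+L$ calibrated slots.

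The work done before $B_i$ is $(\ell_i+\frac32)u+i-1$, and the work done before $C_i$ is $(\ell_i+\frac52)u+i-1$. By the end of $C_i$ it is at most $(\ell_{i+1}+\frac12)u+i$. Since $m+S\le L=u/10$, every uncalibrated slot of $B_i$ has level $\ell_i+2$, and every uncalibrated slot of $C_i$ has level between $\ell_i+3$ and $\ell_{i+1}$.

Let $I$ be the set of indices $i$ such that $B_i$ has an uncalibrated slot. Each $i\notin I$ leaves $a_i$ calibrated slots unused, so $a(I)\ge S$.

Now let $i\in I$. Both flanks of $C_i$ contain an uncalibrated slot, because $3u>2u+S$. Level $\ell_i+2$ occurs, so level $\ell_i+3$ does not. The calibrations between these two slots therefore have total size at most $\ell_{i+1}-(\ell_i+4)=3\kappa_i$. They cover a rigid job of length $3\kappa_iu+\kappa_i$, so at least $\kappa_i$ of them have type 2.

The total size of all calibrations is at least $L$, since otherwise their total length would be at most $(L-1)u+L<P$. Hence
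$$Lu+a(I)\le P+S=Lu+m+S.$$
By divisibility $a(I)\le S$, and so $a(I)=S$. ∎

## 3 Unit-time jobs, many calibration types and pure dynamic programming

We construct instances with few preemptive jobs, and split these into unit-time jobs at the end.

**Definition 1.** Fix the jobs, the lengths and $\lambda$. A *$(\min,+)$-circuit* has inputs $f_1,\dots,f_K$ and constants from $\mathbb R\cup\{+\infty\}$. Each gate takes the minimum or the sum of two earlier values. The circuit *solves* the instance if it outputs the optimal cost for all positive integer costs $f$. A *pure dynamic program* provides such a circuit for each instance, and its operations are the gates.

The circuit may depend arbitrarily on the jobs, the lengths and $\lambda$. In particular, feasibility tests and the choice of relevant starting times are free. The recurrence of Angel et al. has this form.

The *profile* of a schedule is the vector counting its calibrations of each type. A set $A$ of vectors is a *Sidon set* if $v_1+v_2=v_3+v_4$ in $A$ implies $v_1\in\{v_3,v_4\}$. The next statement combines known arguments of Schnorr (1976), Jerrum and Snir (1982), and Gashkov and Sergeev (2012); see also Jukna (2015, 2016). We prove it in the form that we need.

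**Proposition 2.** *Suppose that, for some positive integer costs $f^*$, the optimal profiles form a Sidon set $A$ of at least two 0/1 vectors. Then every circuit solving the instance has at least $|A|/2$ gates.*

*Proof.* Infinite constants can be eliminated. Finite constants can be replaced by 0: evaluate the circuit at $tf$, divide by $t$, and let $t\to\infty$. By homogeneity, the resulting circuit is correct for all positive rational $f$.

We give each node $g$ a set $V_g$ of integer vectors. Input $f_k$ gets the $k$-th unit vector, and a constant gets the zero vector. A sum gate gets the sumset of the sets of its predecessors. A minimum gate gets the union of the sets of those predecessors that attain the minimum at $f^*$.

By induction, all vectors of $V_g$ have the same cost at $f^*$, and near $f^*$ the node computes $\min_{v\in V_g}\langle v,f\rangle$. Near $f^*$ the optimal cost is $\min_{v\in A}\langle v,f\rangle$. So the set at the output has the same convex hull as $A$. Since $A$ consists of 0/1 vectors, the two sets are equal.

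If $|V_g|\ge2$, then at most one vector $y$ satisfies $y+V_g\subseteq A$. Indeed, two such vectors $y\ne y'$ and two vectors $v\ne v'$ of $V_g$ would give
$$(y+v)+(y'+v')=(y+v')+(y'+v),$$
contradicting the Sidon property.

Given $a\in A$, walk backwards from the output, starting with $y=0$ and maintaining $a\in y+V_g\subseteq A$. At a sum gate, move to a predecessor whose set has at least two vectors, and add the other summand to $y$. At a minimum gate, move to a predecessor that contributes $a-y$. Stop at the first singleton set.

The last move goes from a minimum gate $g$ with $|V_g|\ge2$ to a predecessor. The gate determines $y$, and the predecessor determines $a-y$. Each gate thus accounts for at most two elements of $A$. ∎

To produce a large Sidon set of optimal profiles, we use an intermediate problem.

**Definition 2.** A *selection system* has steps $1,\dots,m$, each with between 2 and $q$ options. An option $o$ has two integer values $\alpha(o),\beta(o)$ and an integer weight $w(o)$. The steps are partitioned into intervals called *segments*.

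There is also a family $\mathcal F$ of intervals of steps, any two of which are nested or disjoint. Each $J\in\mathcal F$ has an integer bound $b_J$, and contains a step that lies in no smaller member of $\mathcal F$. The integer $R\ge1$ bounds all $|\alpha(o)|$, $|\beta(o)|$ and $|b_J|$.

A *selection* picks one option $o_s$ in each step $s$. It is *valid* if
$$\sum_{s\in\sigma}\alpha(o_s)=0\ \text{ for every segment }\sigma,\qquad \sum_{s\in J}\beta(o_s)\le b_J\ \text{ for every }J\in\mathcal F .$$

In the schedule, the sums of $\alpha$ will measure the displacement of calibrations, and the sums of $\beta$ will measure idle time.

**Proposition 3.** *Fix $m$, and consider a system that has a valid selection. For any $\lambda\le R$, one can construct an instance with $O(q)$ jobs, two types per option and horizon $O(qR)$, together with positive integer costs, having the following property. The optimal profiles are exactly those that use the two types of each option of a minimum-weight valid selection once each, and no other type.*

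*Proof.* We first take $\lambda=0$.

**The instance.** Let $G=20mR$, $\Lambda=16(q+1)G$ and $L_i=(2m+i)\Lambda$ for $1\le i\le 2m$. Put $L=\sum_iL_i$ and
$$\theta_i=L_1+\dots+L_i+(i-1)G\quad(0\le i\le 2m),\qquad H=\theta_{2m}=L+(2m-1)G .$$
Number the options of each step $1,2,\dots$. Option $o$ of step $s$ gives two types, with *nominal lengths*
$$L_{2s-1}+4oG\qquad\text{and}\qquad L_{2s}-4oG .$$
The length of the first type is its nominal length plus $\alpha(o)-\beta(o)$. The second type has exactly its nominal length. All nominal lengths are distinct multiples of $4G$, strictly between $2m\Lambda$ and $4m\Lambda$.

The machine may be idle only in intervals called *pits*, which form $2m-1$ *layers*.

- Layer $2s-1$ has one pit for each option $o$ of step $s$. It is $[\theta_{2s-1}+4oG-G,\ \theta_{2s-1}+4oG+2G)$, and its slack is $G+\beta(o)$.
- If steps $s$ and $s+1$ lie in one segment, layer $2s$ has the single pit $[\theta_{2s}-G,\theta_{2s}+2G)$, of slack $G$.
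- Otherwise, layer $2s$ has the single *narrow* pit $[\theta_{2s},\theta_{2s}+G)$, of slack $G$.

A narrow pit has no job of its own. Every other pit is the window of a job whose processing time produces the stated slack. Each maximal interval of $[0,H)$ outside the pits is filled by a rigid job.

For each $J=[s,s']\in\mathcal F$, from smaller to larger, we add one more job. Its window is the smallest interval containing the $\nu=2(s'-s)+1$ layers $2s-1,\dots,2s'-1$. Its processing time is chosen to make the slack of this window $\nu G+b_J$.

This processing time is positive. Before the job is added, each maximal smaller member of $\mathcal F$ inside $J$ contributes slack $G$ per layer, up to a total error of $R$ for that member. Every remaining layer contributes at least $G-R$, and one of them has two pits and contributes at least $2(G-R)$. The slack is thus at least $(\nu+1)G-3mR>\nu G+b_J$.

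Any two windows are nested or disjoint, so (F2) applies.

**A valid selection gives a schedule.** Start at time 0. For each step $s$, place the first type of $o_s$, a gap of length $G+\beta(o_s)$, the second type of $o_s$, and, if $s<m$, a gap of length $G$.

Let $\varphi_s=\sum_{s'\le s}\alpha(o_{s'})$. The first gap of step $s$ ends at $\theta_{2s-1}+4o_sG+G+\varphi_s$, and the second calibration ends at $\theta_{2s}+\varphi_s$. We have $|\varphi_s|\le mR$, and $\varphi_s=0$ at the end of each segment. So every gap lies in its pit and has length equal to the slack of that pit, and the schedule ends at $H$. The window of $J$ contains $\nu G+\sum_{s\in J}\beta(o_s)\le\nu G+b_J$ uncalibrated slots. By (F2) the schedule is feasible.

**A schedule of total nominal length at most $L$ gives a selection.** By (F1), take its calibrations to be disjoint. There are at most $4m$ of them. For any subset of them, total length and total nominal length therefore differ by at most $8mR<G$.

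Every calibration is longer than the span of a layer. Hence the uncalibrated slots of a layer are consecutive. They lie in one pit and number at most $G+R$. The number of uncalibrated slots in $[0,H)$ is at least
$$H-L-8mR>(2m-2)(G+R).$$
So every layer contains a nonempty gap. Let $o_s$ be the option whose pit contains the gap of layer $2s-1$. Let $\tau_{2s-1},\tau_{2s}$ be the nominal lengths of its two types.

The gaps cut $[0,H)$ into $2m$ calibrated blocks, and no calibration meets two blocks. From the positions of the pits, block $i$ has length at least $\tau_i-2G$. Its calibrations thus have total nominal length greater than $\tau_i-3G$, and hence at least $\tau_i$ by divisibility. Since $\sum_i\tau_i=L$, equality holds for every block, and there are no other calibrations. Two nominal lengths sum to more than $4m\Lambda>\tau_i$. So block $i$ is covered by a single calibration, of the unique type with nominal length $\tau_i$. The profile is therefore that of the selection $(o_s)$.

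Let $e_i\ge0$ be the slack of the pit containing gap $i$, minus the length of that gap. The calibrations and gaps cover $[0,H)$, which gives
$$\sum_{s=1}^m\alpha(o_s)\ge\sum_ie_i\ge0 .\tag{1}$$
For a segment $[s,s']$, the interval $[\theta_{2s-2}+G,\theta_{2s'})$ is bounded by narrow pits or by the ends of the horizon. It is therefore covered by calibrations $2s-1,\dots,2s'$ and the gaps between them. Comparing lengths shows that the sum of $\alpha$ over this segment is nonnegative.

Suppose that the left side of (1) is zero. Then each segment has sum zero, and all $e_i$ vanish. Applying (F2) to the window of each $J$ gives $\sum_{s\in J}\beta(o_s)\le b_J$. So the selection is valid.

**The costs.** Add a common constant to the weights to make them nonnegative. Choose an integer $M_1>m\max w$, put $c(o)=M_1(\alpha(o)+R)+w(o)$, and choose an integer $M_2>m\max c$. Each type costs $M_2$ times its nominal length, and the first type of $o$ costs an additional $c(o)$.

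The schedule of a valid selection costs
$$M_2L+M_1mR+\sum_sw(o_s).\tag{2}$$
A schedule of total nominal length greater than $L$ costs more. So does one for which the left side of (1) is positive. This proves the proposition for $\lambda=0$.

For $0<\lambda\le R$, shift all windows by $\lambda$. The schedules of valid selections remain feasible, since their gaps have length at least $G-R\ge\lambda$. By (F1), no new profile becomes feasible. ∎

We now build a system whose best selections encode six words $X_1,\dots,X_6\in\{0,\dots,N-1\}^h$ satisfying
$$X_2+X_4=2X_6\quad\text{coordinatewise}.\tag{3}$$
This leaves five words' worth of freedom, although $R$ will be only slightly larger than the number $N^h$ of words. To force copies of a digit to agree, we use the convexity idea of Behrend (1946). Encodings of cliques by sums and by nested structures appear in Abboud et al. (2014, 2015).

**Proposition 4.** *Fix $h\ge1$. For every $N\ge2$, there is a system with $m=6h+30h^2$, $q=N^2$ and $R=O(N^{h+1})$ whose minimum-weight valid selections correspond bijectively to the solutions of (3). Their profiles form a Sidon set of size at least $N^{5h}/2^h$.*

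*Proof.* Write $X_{i,a}$ for digit $a$ of $X_i$, where $0\le a<h$. Call $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,1\}$ the *triangles*. There are 15 pairs $i\le j$ lying in a common triangle. For each of them, and all positions $a,b$, we create an *arc* from digit $(i,a)$ to digit $(j,b)$.

There are six segments, one per word. Let $D=mN$, $E=4D^h$ and $(\epsilon_1,\dots,\epsilon_6)=(0,1,0,1,0,-2)$. There are three kinds of steps.

- An arc from $(i,a)$ to $(j,b)$ has an *opening* step in segment $i$. An option is a *claim* $y$ on the value of $X_{i,a}$, with $\alpha=yD^a$ and $\beta=Ey$.
- The same arc has a *closing* step in segment $j$. An option is a pair consisting of a claim $y'$ on $X_{j,b}$ and an *echo* $z$ of the opening claim, with $\alpha=y'D^b$ and $\beta=-Ez$.
- Digit $(i,a)$ has a *defining* step in segment $i$. An option is the value $X_{i,a}$, with $\alpha=-\mu_{i,a}X_{i,a}D^a$ and $\beta=\epsilon_iX_{i,a}D^a$. Here $\mu_{i,a}<m$ is the number of claims on this digit.

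Claims and echoes range over $\{0,\dots,N-1\}$. Within a segment, the steps are ordered as follows:

1. the closing steps of arcs from earlier segments, nearest segment first;
2. the defining steps;
3. the arcs inside the segment, each closed immediately after it is opened;
4. the opening steps of arcs to later segments, farthest segment first.

Arcs between the same two distinct segments close in the reverse order of their opening. No two of the 15 pairs satisfy $i<i'<j<j'$. So the arcs, viewed as intervals of steps, are nested or disjoint.

The family $\mathcal F$ consists of the arcs, each with bound $E/2$, and the interval of all steps, with bound 0. The opening step of an arc lies in no smaller arc, and the defining steps of segment 1 lie in no arc. Definition 2 is thus satisfied with $R=EN$.

For an arc $J$, let $\delta_J$ be the sum of $y-z$ over all arcs contained in $J$, including $J$ itself. The weight of a selection is
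$$\sum_{(i,a)}\Big(\sum_{\text{claims }y\text{ on }(i,a)}y^2-\mu_{i,a}X_{i,a}^2\Big)\;-\;\sum_{\text{arcs }J}\delta_J\;-\;\sum_{s}\beta(o_s).\tag{4}$$
This is a sum of terms that each depend on one step, so it defines the option weights.

**The best selections.** We use the fact that $\sum_ac_aD^a=0$, for integers $|c_a|<D$, forces all $c_a=0$. Consider a valid selection.

The segment equations imply that the claims on each digit have average $X_{i,a}$. The first part of (4) is therefore the sum of $(y-X_{i,a})^2$ over all claims.

The values $\beta$ of any set of defining steps sum to less than $E/2$ in absolute value. The other steps inside an arc $J$ contribute $E\delta_J$. The bound $E/2$ thus gives $\delta_J\le0$. Finally, $\sum_s\beta(o_s)\le0$.

So (4) is nonnegative. If it is zero, all claims are correct and all $\delta_J$ vanish. By induction on nesting, all echoes are then correct, and $\sum_s\beta(o_s)=0$ becomes (3). Conversely, a solution of (3) with correct claims and echoes is a valid selection of weight zero.

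To count the solutions, note that $X_1,X_3,X_5$ are free, and that in each position at least $N^2/2$ pairs $(X_{2,a},X_{4,a})$ have an even sum.

**The Sidon property.** Suppose that the profiles of four solutions satisfy $v_1+v_2=v_3+v_4$. Let $X,X',X''$ be the solutions for $v_1,v_3,v_4$. In every step, $X$ uses the same option as $X'$ or as $X''$.

We claim that, on the three words of any triangle, $X$ agrees entirely with $X'$ or entirely with $X''$. Otherwise the triangle contains a digit where $X$ differs from $X'$, and a digit, possibly the same, where $X$ differs from $X''$. Some arc joins these two digits, and its closing step records both. In that step $X$ differs from both $X'$ and $X''$, a contradiction.

Hence $X$ agrees with one of them, say $X'$, on two triangles. Two triangles contain five of the words, and (3) determines the sixth. So $X=X'$. ∎

We can now state the main result.

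**Proposition 5.** *Fix $\lambda\ge0$, $\varepsilon>0$ and $c\ge0$. No pure dynamic program solves the preemptive problem with $O(H^{5-\varepsilon}(nK)^c)$ operations. No pure dynamic program solves the problem for $n$ unit-time jobs with $O(n^{5-\varepsilon}K^c)$ operations.*

*Proof.* We may assume $\varepsilon<5$. Fix $h$, and let $N$ grow. Propositions 3 and 4 give instances with $n,K=O(N^2)$ and $H=O(N^{h+3})$. By Proposition 2, they need $\Omega(N^{5h})$ gates.

Splitting each job into unit-time jobs with the same window preserves the feasible profiles, and produces at most $H$ jobs. Either of the stated bounds would therefore give circuits of size $O(N^{(5-\varepsilon)(h+3)+4c})$. This is impossible when $\varepsilon h>15+4c$. ∎

The construction also has a consequence for algorithms that are not pure.

**Proposition 6.** *Fix $\lambda$. Suppose that some algorithm solves the preemptive problem in time $O(H^\gamma(nK)^c)$, or the unit-time problem in time $O(n^\gamma K^c)$, up to factors polynomial in the bit length of the numbers. Then, for every fixed $h$, cliques of size $4h$ in $N$-vertex graphs can be detected in time $N^{\gamma h+O(1)}$, where the additive constant in the exponent does not depend on $h$. Here $\gamma\ge1$ and $c\ge0$ are constants.*

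*Proof.* Identify the vertices with $0,\dots,N-1$. Multiply (4) by $3hN^2$, and add
$$\sum_a(X_{2,a}^2+X_{4,a}^2-2X_{6,a}^2).$$
For each arc that does not join a digit to itself, add 1 to every closing option whose two vertices are equal or non-adjacent.

A valid selection for which (4) is positive still has positive weight. On solutions of (3), the displayed sum equals $\frac12\sum_a(X_{2,a}-X_{4,a})^2$. So valid selections have nonnegative weight. The weight is zero exactly for solutions in which $X_2=X_4=X_6$ and the digits of $X_1,X_2,X_3,X_5$ form a clique of size $4h$.

By (2), the optimal cost reveals whether this happens. The instance has the sizes used in Proposition 5, and its numbers have $O(\log N)$ bits. ∎

For large $h$, any $\gamma<8/3$ would beat the clique algorithm of Nešetřil and Poljak (1985), even if matrices can be multiplied in quadratic time.

## 4 Arbitrary processing times, many calibration types and activation length

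We now match the exponent 5 of $H$. Like Angel et al., and like Baptiste et al. (2012) for energy minimization, we decompose a schedule around the job with the latest deadline. At each cut we record only the state of the machine.

Assume that $d_1\le\dots\le d_n$ and $\lambda\le H$. Cap the lengths at $H$, and keep the minimum cost for each length. This takes $O(K)$ operations.

A *state* is $(\mathrm{act},x)$ with $0\le x\le\lambda$, or $(\mathrm{cal},x)$ with $0\le x\le H$. At the start of a slot, the machine may move from any state to $(\mathrm{act},\lambda)$ for free. It may then move from $(\mathrm{act},0)$ to $(\mathrm{cal},T_k)$ at cost $f_k$. The slot is *usable* if the resulting state is $(\mathrm{cal},x)$ with $x\ge1$. During the slot, $x$ decreases by one if it is positive.

A sequence of such slots is a *run*. Every calibration schedule gives a run from $(\mathrm{cal},0)$ of no greater cost. Conversely, a run gives a schedule if we drop unfinished activations and start the others $\lambda$ slots before their payment. Neither translation loses usable slots.

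The *events* are $0$, $H$, the release times and the deadlines. A *cell* is an interval between consecutive events.

**Definition 3.** For events $u<v$, let $S(j,u,v)=\{i\le j: u\le r_i<v\}$. The matrix $F_j(u,v,w)$ is indexed by pairs of states. Its entry for a pair is the minimum cost of a run on $[u,v)$, from the first state to the second, in which

- all jobs of $S(j,u,v)$ can be completed in usable slots of their windows, and
- $w$ further usable slots of the last cell of $[u,v)$ remain free.

The entry is $+\infty$ if there is no such run.

Let $\otimes$ denote the $(\min,+)$ matrix product. For job $j$, call an integer $z\ge0$ *admissible at $v$* if $z=0$ or $r_j<v\le d_j$. We define auxiliary matrices that reserve $w$ slots for job $j$. The matrix $Q_j(u,u,w)$ is the $(\min,+)$ identity for $w=0$, and is infinite otherwise. For $u<v$, let
$$Q_j(u,v,w)=\min_{t,\ z\le w}\ Q_j(u,t,w-z)\otimes F_{j-1}(t,v,z).$$
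Here and below, $t$ ranges over the events in $[u,v)$, the integer $z$ is admissible at $v$, and minima are entrywise.

**Proposition 7.** *If $r_j\notin[u,v)$, then $F_j(u,v,w)=F_{j-1}(u,v,w)$. Otherwise,*
$$F_j(u,v,w)=\min_{t,\ z\le p_j}\ Q_j(u,t,p_j-z)\otimes F_{j-1}(t,v,z+w).$$

*Proof.* The first case is immediate, so let $r_j\in[u,v)$.

**Feasibility.** Each finite term on the right comes from runs on consecutive pieces of $[u,v)$, with matching states. Each piece completes the jobs of index below $j$ that are released in it. Together the pieces reserve $p_j$ slots in the window of $j$, and $w$ further slots in the last cell. Their concatenation satisfies Definition 3.

**Optimality.** Take a run attaining an entry of $F_j(u,v,w)$, and set aside its $w$ free slots. In each remaining usable slot, execute the pending job of $S(j,u,v)$ with the smallest index. This is the earliest-deadline-first rule, so the schedule is feasible.

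Suppose that $j$ is executed in a cell ending at $t$. At that moment no job of smaller index is pending, and none is released during the rest of the cell. All jobs of $S(j-1,u,t)$ are therefore complete by $t$.

Cut the run at every such $t<v$. Each piece completes the jobs of index below $j$ that are released in it, and executes $j$ only in its last cell. If it executes $z$ units of $j$, then $z$ is admissible at its end. Its cost is at least the corresponding entry of $F_{j-1}$ with $z$ free slots, or with $z+w$ free slots for the last piece. Summing over the pieces gives at least the right-hand side. ∎

**Proposition 8.** *The preemptive problem with $K$ types and any activation length is solved by a pure dynamic program with $O(n^4H^5+K)$ operations.*

*Proof.* The optimal cost is the smallest entry in row $(\mathrm{cal},0)$ of $F_n(0,H,0)$. There are $O(H)$ states, so one matrix product takes $O(H^3)$ operations.

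For each pair $u,v$, we compute the matrices $F_0(u,v,\cdot)$ slot by slot, keeping one matrix for each number of slots reserved so far in the last cell. This takes $O(H^2)$ products per pair.

There are $O(n^3H)$ further matrices $F_j(u,v,w)$ and $Q_j(u,v,w)$ with $w\le H$; those with $w>H$ are infinite. Each requires $O(nH)$ products. Only minima and sums are applied to costs. ∎

In particular, the NP-hardness in Proposition 1 cannot be made strong, unless P = NP.

## 5 Conclusion

We have found two limits on improving the results of Angel et al. Their polynomial algorithm for preemptive jobs does not extend to two calibration types, unless P = NP. Their exponent for unit-time jobs cannot be brought below 5 by pure dynamic programming, and in terms of the horizon, 5 is the exact exponent for this class of algorithms.

We have not determined the best exponent in terms of the number of unit-time jobs alone. Our hard instances have few distinct windows and a horizon linear in the total work, so instances without these properties might give a larger bound. It would also be interesting to know how far below $H^5$ an algorithm can go when it may use other operations on the costs.
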